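# Active Slices for Agnostic Learning from Markov Chain Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostically learning a halfspace in $\mathbb R^d$ from independent examples has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$, even for Gaussian inputs. Membership queries remove this barrier in the Gaussian case, but they require control over the inputs. We show that passively watching one labelled trajectory of a Markov chain is enough, with no Gaussian or product structure. The chain must be reversible, move locally and satisfy a dimension-free Poincaré inequality. The argument has two parts. First, we bound the excess risk of a set of slicing directions through a matrix of score differences whose trace is at most an entropy. Second, we estimate this matrix by multiplying statistics of the past and the future of the trajectory. As a result, functions of $k$ halfspaces are *properly* learnable to error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(k/\varepsilon)}$ from Glauber dynamics of high-temperature Ising models and from smooth Langevin diffusions. For these Ising models, the best earlier learner is improper and takes time $d^{\tilde O(k^2/\varepsilon^2)}$.

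## 1 Introduction

Many predictors depend on their input only through a few linear projections, or *slices*. Such multi-index models include halfspaces, juntas and networks with a narrow first layer. With arbitrary labels, finding good slices from independent examples is hard: a single Gaussian halfspace already has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$ (Diakonikolas et al., 2021a). Diakonikolas et al. (2024) reduced the time to $\mathrm{poly}(d)2^{\mathrm{poly}(1/\varepsilon)}$ by querying labels at chosen points. Their method relies on the Gaussian law, and their proper learners handle one halfspace or one ReLU.

Data produced by an evolving system lie between these two forms of access. The learner chooses nothing, but consecutive inputs are close. Kanade & Mossel (2015) formalized learning from a labelled reversible chain and asked whether the structure of a Markov random field leads to better algorithms. Their result for labelled trajectories concerns noise-free juntas. To our knowledge, it has remained open whether trajectories of non-product chains allow *agnostic* learning of multi-index models with an exponent of $d$ that does not depend on $k$ or $\varepsilon$.

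We answer this question positively, using an idea from goodness-of-fit testing. Gong et al. (2021) obtain *active slices* for a sliced Stein discrepancy from second-moment matrices of a score difference, and control the error by a Poincaré inequality. We apply this idea to the score difference between the input law and its conditional laws, accumulated along the chain. This gives three results.

- For any reversible chain with local moves and a Poincaré inequality, we compute a list of slices that is near-optimal for any fixed smoothed multi-index target. The dimension does not enter the bound on the length of the list.
- We obtain proper agnostic learners for functions of $k$ halfspaces under Ising models, and for juntas under general single-site chains with relaxation time $O(d)$.
- We obtain proper agnostic learners for functions of $k$ halfspaces and for Lipschitz multi-index regression under Langevin diffusions. Log-concavity is not required.

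**Road map:** Section 2 describes the model. Section 3 reduces excess risk to a sliced discrepancy, and Section 4 bounds that discrepancy by a sensitivity matrix. Section 5 estimates the matrix from the trajectory. The algorithm and its applications follow in Sections 6 and 7. All proofs are in the appendix.

## 2 Background

### 2.1 Learning from a labelled trajectory

Let $K$ be a Markov kernel on a subset of $\mathbb R^d$, with a stationary law $\mu$ that has finite second moments. The learner observes a stationary trajectory $S_n=(X_n,Y_n)$. Given the inputs, the labels are independent, and $Y_n$ follows a fixed, unknown and arbitrary law depending on $X_n$. Labels take $q$ possible values. We write $(X,Y)$ for one stationary pair and $\Delta=X_1-X_0$.

As in Kanade & Mossel (2015), the learner has a *one-step oracle* that samples from $K(x,\cdot)$. Simulated points carry no labels. We count oracle calls and real arithmetic operations. Bounds on time and trajectory length hold in expectation.

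**Assumption 1** (Poincaré inequality). $K$ is reversible for $\mu$. For known $h>0$ and $C\ge\max(1,h)$, every $f\in L^2(\mu)$ satisfies
$$\operatorname{Var}_\mu f\le \frac{C}{2h}\,\mathbb E\,(f(X_1)-f(X_0))^2 .$$

**Assumption 2** (Local moves). One of the following holds.

- **(a) Single-site moves.** States lie in $\{\pm1\}^d$ and each step flips at most one coordinate. From any state, any given coordinate flips with probability at most $h/4$. In this case set $m(x)=0$.
- **(b) Small steps.** Let $m(x)=\mathbb E[\Delta\mid X_0=x]$. We have $\operatorname{Cov}(\Delta\mid X_0)\preceq hI$. For some $\kappa\le1$ and all unit vectors $\theta$, both $\mathbb E(\theta\cdot m(X))^2$ and $\mathbb E(\theta\cdot\Delta)^4$ are at most $\kappa h$.

For example, Glauber dynamics with spectral gap at least $1/(C_0d)$, where $C_0\ge1$, has $h=4/d$ and $C=4C_0$.

Put $\xi=\Delta-m(X_0)$. In both cases, for $|\theta|\le 1$,
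$$\mathbb E[(\theta\cdot\xi)^2\mid S_0]\le h,\qquad \operatorname{Var}(\theta\cdot X)\le C. \tag{1}$$

### 2.2 Multi-index targets

Fix $\varepsilon,\sigma\in(0,1]$ and integers $k,r\ge0$ with $p=k+r\ge1$. Under Assumption 2(b) we take $r=0$. A *target* has three components:

- a set $H\subseteq[d]$ of at most $r$ coordinates;
- a matrix $U\in\mathbb R^{k\times d}$ whose rows lie in the unit ball;
- a measurable function $\ell(y,x_H,u)\in[0,1]$, where $u\in\mathbb R^k$.

The function $\ell$ combines the link and the loss. Following Chandrasekaran et al. (2024), we compare against a smoothed risk. With $G\sim\mathcal N(0,I_k)$, let
$$L(y,x_H,u)=\mathbb E\,\ell(y,x_H,u+\sigma G),\qquad \mathrm{Risk}_\sigma=\mathbb E\,L(Y,X_H,UX).$$
The applications in Section 7 remove the smoothing.

## 3 Relaxing the recovery of the slices

### 3.1 Is recovery necessary for low risk?

Arbitrary labels need not identify $(H,U)$, so we ask for less. A *node* is a pair $(J,V)$, where $J\subseteq[d]$ has size at most $r$ and $V\in\mathbb R^{k\times d}$ has rows in the unit ball. The node is *good* if $J\subseteq H$ and there are fixed $x'$ and $b\in\mathbb R^k$ with
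$$\mathbb E\,\ell\big(Y,(X_J,x'_{H\setminus J}),VX+b\big)\le \mathrm{Risk}_\sigma+\varepsilon .$$
The link is only translated and restricted. This is what will make our learners proper.

### 3.2 A sliced discrepancy for a node

Set $w=\varepsilon\sigma/(8\sqrt k)$ and $R=\lceil\sqrt{8kC/\varepsilon}/w\rceil$. These are not used when $k=0$. The *cell* of $x$ is
$$c(x)=\Big(x_J,\ \big(\lfloor V_j\cdot x/w\rfloor \bmod (2R+1)\big)_{j\le k}\Big).$$
After padding $x_J$ with ones, it lies in a set $\mathcal C$ of size $2^r(2R+1)^k$. Let $Z=(Y,c(X))$, with values in a set $\mathcal Z$ of size $q|\mathcal C|$.

Let $\hat u_j(c)$ be $w$ times the unique integer that has the recorded residue and lies within $R$ of $\lfloor\mathbb E[V_j\cdot X]/w\rfloor$. For $J\subseteq H$, put $D=U-V$. For $z=(y,c)$, write $c_J$ for the recorded bits and define the test function
$$\psi_z(x)=L\big(y,(c_J,x_{H\setminus J}),\hat u(c)+Dx\big).$$
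It sees $x$ only through the slices that the node is missing. With $X'\sim\mu$ independent of $(X,Y)$, define
$$\mathrm{Dis}(J,V)=\big|\mathbb E\,\psi_Z(X)-\mathbb E\,\psi_Z(X')\big| .$$

**Proposition 1** (Small discrepancy suffices). *Under Assumptions 1–2, a node with $J\subseteq H$ and $\mathrm{Dis}(J,V)\le\varepsilon/2$ is good.*

Intuitively, if the missing slices can be resampled without harm, then they can also be frozen.

## 4 Active slices from the dynamics

### 4.1 The sensitivity matrix

Let $\bar K$ be the kernel of $(S_n)$. The semigroup $P_t=e^{t(\bar K-I)}$ runs the chain for a Poisson$(t)$ number of steps. Write $\delta f=f(S_1)-f(S_0)$ and set
$$\Lambda=\log(8|\mathcal Z|/\varepsilon),\qquad T=C\Lambda/h .$$
For a fixed node and $z=(y,c)$, define
$$\rho_t^z=P_t\mathbf 1_{\{Z=z\}},\qquad \omega_t^c=P_t\mathbf 1_{\{c(\cdot)=c\}}+\frac1{|\mathcal C|},\qquad \alpha_t^c(x,x')=\frac{\omega_t^c(x)}{\omega_t^c(x)+\omega_t^c(x')} .$$
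The weights $\omega$ and $\alpha$ do not involve labels. The *sensitivity matrix* of the node is
$$M=\frac1h\int_0^T\sum_{z}\mathbb E\left[\frac{W_t^z\,(W_t^z)^\top}{\omega_t^c(X_0)}\right]dt,\qquad W_t^z=\mathbb E\big[\alpha_t^c(X_0,X_1)\,\delta\rho_t^z\;\xi\ \big|\ S_0\big]. \tag{2}$$

To interpret (2), start the chain conditionally on $Z=z$ and run it for time $t$. Its density relative to the stationary law is then proportional to $\rho_t^z$. For a diffusion, $W_t^z$ is approximately a multiple of $\rho_t^z\nabla\log\rho_t^z$, and $\nabla\log\rho_t^z$ is a score difference. Thus $M$ is a weighted time integral of the matrix from which Gong et al. (2021) read their score directions.

**Proposition 2** (Entropy bound). *Under Assumptions 1–2,*
$$\operatorname{tr}M\ \le\ \int_0^T\sum_z\mathbb E\left[\frac{(\alpha_t^c\,\delta\rho_t^z)^2}{\omega_t^c(X_0)}\right]dt\ \le\ \log|\mathcal Z| .$$

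The bound does not involve $d$, and it is only logarithmic in the number of cells.

### 4.2 Upper-bounding the discrepancy

We regularize $M$ by setting
$$\Sigma=M+\operatorname{diag}M+\tfrac{\Lambda}{d}I,\qquad\text{so that } \operatorname{tr}\Sigma\le3\Lambda. \tag{3}$$
Under Assumption 2(a), let $A^2=5p/\sigma^4$. Under Assumption 2(b), let $A^2=1/\sigma^2$ and require
$$\kappa\le\frac{\varepsilon^2\sigma^4}{2048\,qCk^2\Lambda^2}. \tag{4}$$
This condition does not involve $d$.

**Theorem 1** (Discrepancy bound). *Suppose that Assumptions 1–2 hold, together with (4) in case (b). If $J\subseteq H$, then*
$$\mathrm{Dis}(J,V)\le\frac\varepsilon4+A\sqrt{2qC\Lambda\cdot\mathrm{Act}},\qquad \mathrm{Act}=\operatorname{tr}(D\Sigma D^\top)+\sum_{i\in H\setminus J}\Sigma_{ii}.$$

### 4.3 Updating the slices

Define
$$a=\frac{\varepsilon^2}{32\,qC\Lambda A^2},\qquad \tau=\frac{\sqrt{a/k}}{6\Lambda},\qquad N=\Big\lceil\frac{120\,p^2\Lambda}{a}\Big\rceil .$$
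By Proposition 1 and Theorem 1, a node with $J\subseteq H$ that is not good has $\mathrm{Act}>a$. The missing slices then carry a dimension-free share of the trace of $\Sigma$, so random draws from $\Sigma$ are correlated with them.

At each node, draw $v\sim\mathcal N(0,\Sigma)$ and, independently, an index $i$ with probability $\Sigma_{ii}/\operatorname{tr}\Sigma$. The *children* of the node are all pairs $(J',V')$ such that:

- $J'\in\{J,J\cup\{i\}\}$ and $|J'|\le r$;
- $V'=V$, or $V'$ replaces one row $V_j$ by the projection of $V_j\pm\tau v$ onto the unit ball.

**Proposition 3** (Progress). *Under the conditions of Theorem 1, for each target there is a rule that selects a child as a function of the node and its draws $(v,i)$. Starting from $(\emptyset,0)$, this rule reaches a good node within $N$ steps with probability at least $9/10$.*

The learner does not know the rule, so it tries every child.

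## 5 Estimating the matrix without queries

The matrix $M$ is quadratic in a conditional expectation given $S_0$. To estimate it without bias, we want two independent labelled runs from the same state. The learner cannot restart the labelled chain. By reversibility, however, the past and the future of $S_0$ are two such runs.

Draw $t$ uniformly from $[0,T]$, and then $n_+,n_-$ independently from Poisson$(t)$. Index a window of the trajectory by $-(n_-+1),\dots,n_++1$. Put $Z_n=(Y_n,c(X_n))$ and
$$\xi_\pm=X_{\pm1}-X_0-m(X_0),\qquad \gamma_t^c(x)=\mathbb E[\alpha_t^c(X_0,X_1)\,\xi\mid X_0=x].$$
Define
$$W_\pm^z=\alpha_t^c(X_0,X_{\pm1})\,\xi_\pm\,\mathbf 1\{Z_{\pm(n_\pm+1)}=z\}-\gamma_t^c(X_0)\,\mathbf 1\{Z_{\pm n_\pm}=z\},$$
$$\Gamma=\frac Th\sum_z\frac{W_-^z\,(W_+^z)^\top}{\omega_t^c(X_0)}. \tag{5}$$
The functions $m,\omega,\alpha,\gamma$ are label-free, so the one-step oracle can approximate them.

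**Proposition 4** (Past–future estimator). *Under Assumptions 1–2, $\mathbb E\,\Gamma=M$. Moreover, $O(d^4N^2T^3|\mathcal Z|^2)$ steps of the trajectory yield, for each fixed node, a positive semidefinite estimate $\hat M$ with*
$$\mathbb E\,\|\hat M-M\|_F\le\frac1{50\,dN}.$$
*The same steps serve every node, and each estimate takes time $\mathrm{poly}(d,N,T,|\mathcal Z|)$.*

## 6 The algorithm

> **Algorithm 1: Active slices from a trajectory**
>
> **Input:** a labelled trajectory, the one-step oracle, and $k,r,\varepsilon,\sigma,h,C$.
>
> **Result:** a list of nodes.
>
> 1. Record the windows used in Proposition 4.
> 2. Start a tree at $(\emptyset,0)$.
> 3. At every node of depth less than $N$, compute $\hat M$ with fresh simulations and form $\hat\Sigma$ by (3). Draw $(v,i)$ using $\hat\Sigma$ and attach all children.
> 4. Return all nodes.

**Theorem 2** (Main result). *Suppose that Assumptions 1–2 hold, together with (4) in case (b). Algorithm 1 returns at most $(N+1)^{r+1}(2k+1)^N$ nodes. For every label law and every fixed target, the list contains a good node with probability at least $4/5$.*

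The algorithm never uses $\ell$, so the link and the loss may be chosen afterwards.

### 6.1 Computational cost

Each node costs $\mathrm{poly}(d,N,T,|\mathcal Z|)$, where $|\mathcal Z|=q2^r(2pC/\varepsilon\sigma)^{O(k)}$. The depth is
$$N=O\Big(\frac{qC\Lambda^2p^3}{\varepsilon^2\sigma^4}\Big)\ \text{ in case (a)},\qquad N=O\Big(\frac{qC\Lambda^2k^2}{\varepsilon^2\sigma^2}\Big)\ \text{ in case (b)}.$$
The total time is therefore $\mathrm{poly}(d,1/h)\,2^{\mathrm{poly}(qpC/\varepsilon\sigma)}$. For fixed $k$ and $r$, the number of labels is polynomial in all the other parameters.

## 7 Applications

A *function of $k$ halfspaces* is an arbitrary Boolean combination of $k$ signs of affine functions. We assume no margin and no bound on the weights. Below, *properly learnable* means that, for every label law, the learner outputs a member of the class with risk at most $\mathrm{opt}+\varepsilon$, with probability at least $2/3$. Here $\mathrm{opt}$ is the best unsmoothed risk in the class.

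### 7.1 Glauber dynamics

An Ising model has $\mu(x)\propto\exp(\frac12x^\top Qx+f\cdot x)$, where $Q$ is symmetric with zero diagonal. Its *width* is $\max_i(|f_i|+\sum_j|Q_{ij}|)$.

**Theorem 3** (Learning from Glauber dynamics). *Let $\mu$ be a law on $\{\pm1\}^d$ whose Glauber dynamics has spectral gap at least $1/(C_0d)$, where $C_0\ge1$. From a labelled trajectory:*

1. *Juntas on $r$ variables are properly learnable in time $\mathrm{poly}(d)\,(2rC_0/\varepsilon)^{O(r)}$.*
2. *If $\mu$ is an Ising model of width at most $\lambda$, then functions of $k$ halfspaces are properly learnable in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(C_0k/\varepsilon)}$, with constants depending on $\lambda$.*

The constant $C_0$ is independent of $d$ when the spectrum of $Q$ lies in an interval of fixed length below one (Eldan et al., 2022). The same is true for bounded-degree hard-core models below the uniqueness threshold (Chen et al., 2021), to which part 1 applies.

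### 7.2 Langevin diffusions

Let $\mu$ have a smooth positive density on $\mathbb R^d$, with a score $s_\mu=\nabla\log\mu$ that the learner can evaluate. Assume that $s_\mu$ is $\beta$-Lipschitz and that $\operatorname{Var}_\mu f\le C_0\,\mathbb E_\mu|\nabla f|^2$ for smooth $f$, where $\beta,C_0\ge1$. The learner sees the stationary diffusion $dX=s_\mu(X)\,dt+\sqrt2\,dB$, with labels, at time intervals $\eta$.

**Theorem 4** (Learning from a diffusion). *There is an absolute constant $c_1$ for which the following hold.*

1. *If $\eta\le(\varepsilon/2k\beta C_0)^{c_1}$, then functions of $k$ halfspaces are properly learnable in time $\mathrm{poly}(d,1/\eta)\exp\tilde O(\beta C_0k^6/\varepsilon^4)$, from $\mathrm{poly}(d,1/\eta)(2k\beta C_0/\varepsilon)^{O(k)}$ observations.*
2. *Let labels lie in $[0,1]$ and use the squared loss. Consider the models $\varphi(Ux)$, where the rows of $U$ lie in the unit ball and $\varphi:\mathbb R^k\to[0,1]$ is $L_0$-Lipschitz, with $L_0\ge1$. If $\eta\le(\varepsilon/2kL_0\beta C_0)^{c_1}$, this class is properly learnable in time $\mathrm{poly}(d,1/\eta)\,2^{\mathrm{poly}(kL_0\beta C_0/\varepsilon)}$.*

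The interval $\eta$ need not shrink with the dimension. For isotropic log-concave $\mu$, one may take $C_0=O(1)$ (Bizeul et al., 2026).

The Ornstein–Uhlenbeck process has $\beta=C_0=1$. Temporal correlation alone therefore overcomes the Gaussian barrier of Section 1. A query learner can simulate this process. Consequently, by the hardness result of Diakonikolas et al. (2024), proper learning in time $\mathrm{poly}(d/\varepsilon)$ would refute the small-set expansion hypothesis.

## 8 Related Work

**Active subspaces:** Gradient second moments and functional inequalities are the basis of active subspaces (Constantine et al., 2014) and certified dimension reduction (Zahm et al., 2022). Gong et al. (2021) brought them to Stein discrepancies. These methods minimize an upper bound, which need not give near-optimal slices, and they use functional inequalities for conditional laws. We use only the Poincaré inequality of the chain, and we reach near-optimality by recomputing the matrix after every update. The proof of Proposition 2 is a form of de Bruijn's identity.

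**Learning from random walks:** On the uniform cube, Bshouty et al. (2005) learn DNF formulas by correlating labels at the two ends of a short walk. Jackson & Wimmer (2014) treat parities and thresholds of parities, and Cornacchia et al. (2026) analyze gradient training on juntas. Arpe & Mossel (2008) learn juntas properly and agnostically in time $\mathrm{poly}(d,2^{r^2},\varepsilon^{-r})$. Theorem 3(1) replaces $2^{O(r^2)}$ by $(2r)^{O(r)}$ and drops the uniform law. Treating the past and the future of a reversible process symmetrically goes back at least to Lyons & Zheng (1988).

**Agnostic multi-index models:** The table lists the closest results for functions of $k$ halfspaces at error $\mathrm{opt}+\varepsilon$.

| Work | Input law | Access | Proper | Time |
|---|---|---|---|---|
| Tikhonov & Vasilyan (2026) | Gaussian | independent examples | yes | $d^{\tilde O(k^2/\varepsilon^2)}+2^{\mathrm{poly}(k/\varepsilon)}$ |
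| Chandrasekaran et al. (2026) | Ising, bounded width, Poincaré | independent examples | no | $d^{\tilde O(k^2/\varepsilon^2)}$ |
| Diakonikolas et al. (2024) | Gaussian | queries | for $k=1$ | $\mathrm{poly}(d)2^{\mathrm{poly}(k/\varepsilon)}$ |
| Theorems 3 and 4 | bounded-width Ising or smooth density, Poincaré | trajectory | yes | $\mathrm{poly}(d)2^{\mathrm{poly}(k/\varepsilon)}$ |

The improper Gaussian query learner has a better dependence on $k$ for some subclasses, such as intersections. Faster learners from independent examples lose a multiplicative factor on $\mathrm{opt}$ (Diakonikolas et al., 2026; Zheng, 2026).

Freezing unimportant directions to stay inside the class is used by Arpe & Mossel (2008) and Diakonikolas et al. (2021b). There, the frozen part of the input is independent of the retained part. That independence fails for our laws, which is why $Z$ records the retained slices along with the label. Our split of Boolean weights into a head and a tail is a variant of the critical index of Servedio (2007).

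## 9 Conclusion

A labelled trajectory of a local reversible chain reveals the second moments of score differences, and these lead to near-optimal slices for arbitrary labels. Proper agnostic learning is therefore fixed-parameter tractable for the chains studied here. The results are theoretical, and the exponents are too large for direct use. We leave open whether the one-step oracle can be removed, and whether the sampling interval in Theorem 4 can stay fixed as $\varepsilon\to0$.

## A Preliminary facts

**Smoothness.** Differentiating the Gaussian density gives, for unit $\theta\in\mathbb R^k$,
$$\partial_\theta L=\sigma^{-1}\mathbb E[\ell\cdot(\theta\cdot G)],\qquad \partial^2_\theta L=\sigma^{-2}\mathbb E[\ell\cdot((\theta\cdot G)^2-1)].$$
Since $0\le\ell\le1$,
$$|\nabla_uL|\le1/\sigma,\qquad\|\nabla_u^2L\|_{op}\le1/\sigma^2. \tag{6}$$

**The labelled chain.** The chain $(S_n)$ is reversible. Its kernel acts as $K$ on functions of $x$, and it annihilates functions whose conditional mean given $x$ is zero. Since $h/C\le1$, its spectral gap is at least $h/C$. Hence
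$$\|P_tf-\mathbb Ef\|_2\le e^{-ht/C}\|f-\mathbb Ef\|_2,\qquad \mathbb E[g\,(I-\bar K)f]=\tfrac12\mathbb E[\delta f\,\delta g]. \tag{7}$$

**The weights.** For all $t,x,x'$,
$$\sum_{z=(y,c)}\omega_t^c(x)=2q,\qquad \alpha_t^c(x,x')+\alpha_t^c(x',x)=1. \tag{8}$$
We omit the indices $t,z,c$ when they are clear.

## B Proof of Proposition 1

By (1) and Chebyshev's inequality, the event that $|V_j\cdot X-\mathbb E[V_j\cdot X]|\le wR$ for all $j$ fails with probability at most $kC/(wR)^2\le\varepsilon/8$. On this event $\hat u_j(c(X))=w\lfloor V_j\cdot X/w\rfloor$, so
$$|\hat u(c(X))-VX|\le w\sqrt k=\varepsilon\sigma/8.$$
By (6), replacing $\hat u(c(X))$ with $VX$ changes each of $\mathbb E\psi_Z(X)$ and $\mathbb E\psi_Z(X')$ by at most $\varepsilon/4$. The first becomes $\mathrm{Risk}_\sigma$, because $V+D=U$. The second becomes
$$\mathbb E\,\ell\big(Y,(X_J,X'_{H\setminus J}),VX+DX'+\sigma G\big),$$
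which is therefore at most $\mathrm{Risk}_\sigma+\varepsilon$. The pair $(X',G)$ is independent of $(X,Y)$, so some fixed value of it satisfies the same bound. ∎

## C Theory related to the sensitivity matrix

### C.1 Proof of Proposition 2

By Cauchy–Schwarz and (1),
$$|W|^2=\sup_{|\theta|=1}\big(\mathbb E[\alpha\,\delta\rho\;\theta\cdot\xi\mid S_0]\big)^2\le h\,\mathbb E[(\alpha\,\delta\rho)^2\mid S_0].$$
This proves the first inequality.

For the second, let $\pi_t^z=\frac12(\rho_t^z+1/|\mathcal Z|)$. At every state this is a probability vector on $\mathcal Z$, bounded away from zero, and $2\pi_t^z\le\omega_t^c$. The mean entropy $\mathrm{Ent}(t)=-\sum_z\mathbb E[\pi_t^z\log\pi_t^z]$ lies in $[0,\log|\mathcal Z|]$.

Use (7) and the inequality $(u-u')(\log u-\log u')\ge2(u-u')^2/(u+u')$. They give
$$\mathrm{Ent}'(t)=\frac12\sum_z\mathbb E[\delta\pi\;\delta\log\pi]\ge\sum_z\mathbb E\frac{(\delta\pi)^2}{\pi(S_0)+\pi(S_1)}\ge\frac12\sum_z\mathbb E\frac{(\delta\rho)^2}{\omega(X_0)+\omega(X_1)} .$$
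Since $(S_0,S_1)$ is exchangeable,
$$\mathbb E\frac{(\alpha\,\delta\rho)^2}{\omega(X_0)}=\mathbb E\frac{\omega(X_0)(\delta\rho)^2}{(\omega(X_0)+\omega(X_1))^2}=\frac12\,\mathbb E\frac{(\delta\rho)^2}{\omega(X_0)+\omega(X_1)} .$$
Summing over $z$ and integrating over $[0,T]$ completes the proof. ∎

### C.2 Proof of Theorem 1

Let $\Phi(t)=\sum_z\mathbb E[\rho_t^z(S_0)\psi_z(X_0)]$, so that $\Phi(0)=\mathbb E\psi_Z(X)$. By (7),
$$|\Phi(T)-\mathbb E\psi_Z(X')|\le e^{-\Lambda}\sum_z\sqrt{\mathbb P(Z=z)}\le e^{-\Lambda}\sqrt{|\mathcal Z|}\le\varepsilon/8 .$$
By (7), (8) and exchangeability,
$$\Phi'(t)=-\tfrac12\sum_z\mathbb E[\delta\rho\,\delta\psi]=-\sum_z\mathbb E[\alpha\,\delta\rho\,\delta\psi].$$
Thus
$$\mathrm{Dis}(J,V)\le\frac\varepsilon8+\int_0^T\sum_z\big|\mathbb E[\alpha\,\delta\rho\,\delta\psi]\big|\,dt. \tag{9}$$

Define the quadratic form
$$\mathcal Q(W)=|DW|^2+\sum_{i=1}^d W_i^2|De_i|^2+\sum_{i\in H\setminus J}W_i^2 .$$
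By (2) and (3), $\int_0^T\sum_z\mathbb E[\mathcal Q(W)/\omega]\,dt\le h\cdot\mathrm{Act}$. Cauchy–Schwarz and (8) then give
$$\int_0^T\sum_z\mathbb E\sqrt{\mathcal Q(W)}\,dt\le\sqrt{2qT}\sqrt{h\cdot\mathrm{Act}}=\sqrt{2qC\Lambda\cdot\mathrm{Act}}. \tag{10}$$

Let $g$ be $\nabla_uL$ evaluated at the argument that defines $\psi_z(X_0)$. It is a function of $z$ and $X_0$, and $|g|\le1/\sigma$. Note also that $\|D\|_F^2\le4k$.

**Case (a).** Condition on $S_0$ and write $X_0=x$. If coordinate $i$ flips, Taylor's theorem and (6) give
$$\delta\psi=-2x_i\,g\cdot De_i+\mathrm{err}_i,\qquad|\mathrm{err}_i|\le\frac{2|De_i|^2}{\sigma^2}+\mathbf 1\{i\in H\setminus J\}.$$
If nothing flips, then $\delta\psi=0$. Also, $W_i=-2x_i\,\mathbb E[\alpha\,\delta\rho\,\mathbf 1\{i\text{ flips}\}\mid S_0]$. Therefore
$$\big|\mathbb E[\alpha\,\delta\rho\,\delta\psi\mid S_0]\big|\le\frac{|DW|}\sigma+\frac1{\sigma^2}\sum_i|W_i||De_i|^2+\frac12\sum_{i\in H\setminus J}|W_i| .$$
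By Cauchy–Schwarz, the right side is at most
$$(\sigma^{-2}+4k\sigma^{-4}+r/4)^{1/2}\sqrt{\mathcal Q(W)}\le A\sqrt{\mathcal Q(W)}.$$
Now (9) and (10) prove the claim.

**Case (b).** Here $\delta\psi=g\cdot D\xi+\mathrm{err}$, where
$$|\mathrm{err}|\le e_*:=\frac{|Dm(X_0)|}\sigma+\frac{|D\Delta|^2}{2\sigma^2}.$$
The first term satisfies
$$|\mathbb E[\alpha\,\delta\rho\;g\cdot D\xi\mid S_0]|=|g\cdot DW|\le A\sqrt{\mathcal Q(W)},$$
so it is handled by (10).

The bound $e_*$ does not depend on $z$ or $t$. Applying Assumption 2(b) to each row of $D$ gives
$$\|e_*\|_2\le\Big(\frac{2\sqrt k}\sigma+\frac{2k}{\sigma^2}\Big)\sqrt{\kappa h}\le\frac{4k\sqrt{\kappa h}}{\sigma^2}.$$
By Cauchy–Schwarz, Proposition 2, (8) and (4),
$$\int_0^T\sum_z\mathbb E[\alpha|\delta\rho|e_*]\,dt\le\sqrt\Lambda\,\sqrt{2qT}\,\|e_*\|_2\le\frac{4k\Lambda\sqrt{2qC\kappa}}{\sigma^2}\le\frac\varepsilon8 .$$
Substituting both bounds into (9) proves the claim. ∎

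### C.3 Proof of Proposition 3

The rule keeps $J\subseteq H$ and stays in place once the node is good. We use the potential $\Psi=\|D\|_F^2+|H\setminus J|$, which starts at no more than $p$. At a node that is not good, $\mathrm{Act}>a$, so one of two cases holds.

Suppose first that $\operatorname{tr}(D\Sigma D^\top)\ge a/2$. Take the first row with $D_j^\top\Sigma D_j\ge a/(2k)$, and update $V_j$ with the sign of $D_j\cdot v$. Projection onto the ball does not increase the distance to $U_j$. The expected decrease of $\Psi$ is therefore at least
$$2\tau\,\mathbb E|D_j\cdot v|-\tau^2\operatorname{tr}\Sigma\ \ge\ \tau\sqrt{a/k}-3\tau^2\Lambda=\frac a{12k\Lambda}.$$

Otherwise $\sum_{i\in H\setminus J}\Sigma_{ii}\ge a/2$. Keep $V$, and add the drawn index to $J$ exactly when it lies in $H\setminus J$. This lowers $\Psi$ by one with probability at least $a/(6\Lambda)$.

In both cases the expected decrease is at least $a/(12p\Lambda)$. Let $n_*$ be the first step at which the node is good. Since $\Psi\ge0$, summing the decreases gives
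$$\mathbb E\min(n_*,N)\le12p^2\Lambda/a\le N/10.$$
Hence $\mathbb P(n_*>N)\le1/10$. ∎

## D Theory related to estimation

### D.1 Proof of Proposition 4

**Mean.** Extend the stationary chain to all integer times, and condition on $t$ and $S_0$. Averaging over $n_+$ and using the Markov property gives
$$\mathbb E[W_+^z\mid t,S_0]=\mathbb E[\alpha\,\xi\,\rho_t^z(S_1)\mid S_0]-\gamma_t^c(X_0)\,\rho_t^z(S_0)=W_t^z .$$
Given $S_0$, the past and the future are independent, and by reversibility they have the same law. So $W_-^z$ and $W_+^z$ are conditionally independent with the same mean. Averaging over $t$ and $S_0$ gives $\mathbb E\,\Gamma=M$.

**Second moment.** By (1), $|\gamma|\le\sqrt h$ and $\mathbb E[|\xi_\pm|^2\mid S_0]\le dh$. Hence $\sum_z|W_\pm^z|\le|\xi_\pm|+\sqrt h$, which has conditional second moment at most $4dh$. Since $1/\omega\le|\mathcal C|$, conditional independence gives
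$$\mathbb E\|\Gamma\|_F^2\le(4dT|\mathcal C|)^2 .$$

**Averaging along one trajectory.** Place $B_1$ windows one after another, separated by Poisson$(T)$ steps. All the variables $(t,n_-,n_+)$ and all the gaps are drawn afresh, independently of the trajectory. The expected total length is at most $B_1(2T+2)$.

Let $f(s)$ be the conditional mean of $\Gamma-M$ given that its window starts at $s$. Then $\mathbb Ef=0$ and $\mathbb E\|f\|_F^2\le\mathbb E\|\Gamma\|_F^2$. Let $K'$ be the kernel from the start of a window to its end. It is a mixture of powers of $\bar K$.

For $j<j'$, condition on everything up to the end of window $j$. The conditional mean of $\Gamma_{j'}-M$ is $P_T(K'P_T)^{j'-j-1}f$, evaluated at the last state of window $j$. By (7) and $\Lambda\ge1$,
$$|\mathbb E\langle\Gamma_j-M,\Gamma_{j'}-M\rangle|\le e^{-(j'-j)}\,\mathbb E\|\Gamma\|_F^2 .$$
The average of the $\Gamma_j$ therefore has mean squared error at most $3(4dT|\mathcal C|)^2/B_1$. With $B_1=\lceil(700\,d^2NT|\mathcal Z|)^2\rceil$, its expected error is at most $1/(100dN)$.

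**Label-free quantities.** Replace each occurrence of $m$ and of $P_t\mathbf 1_{\{c(\cdot)=c\}}$ by an average of $B_2$ fresh simulations. This defines $\hat\xi$, $\hat\omega\ge1/|\mathcal C|$ and $\hat\alpha\in[0,1]$. Replace each occurrence of $\gamma$ by an average of $\hat\alpha\hat\xi$ over $B_2$ fresh steps.

At any fixed arguments, we have $\mathbb E|\hat\omega-\omega|\le B_2^{-1/2}$ and $\mathbb E|\hat m-m|\le\sqrt{dh/B_2}$. The weight $\alpha$ is $|\mathcal C|$-Lipschitz in each value of $\omega$. Given $t$ and $S_0$, it follows that
$$\mathbb E|\hat W_\pm^z-W_\pm^z|=O\big(|\mathcal C|\sqrt{dh/B_2}\big),\qquad \mathbb E|\hat W^z_\pm|+\mathbb E|W^z_\pm|=O(\sqrt{dh}),$$
$$\mathbb E\big|1/\hat\omega-1/\omega\big|\le|\mathcal C|^2/\sqrt{B_2}.$$
The three factors in each term of (5), paired with their estimates, are conditionally independent. Replacing them one at a time gives
$$\mathbb E\|\hat\Gamma-\Gamma\|_F=O\big(dT|\mathcal Z|^3/\sqrt{B_2}\big).$$
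This is at most $1/(100dN)$ for some $B_2=O((d^2NT|\mathcal Z|^3)^2)$.

Finally, let $\hat M$ be the Frobenius projection of the average of the $\hat\Gamma_j$ onto the positive semidefinite cone. This does not increase the distance to $M$. ∎

### D.2 Proof of Theorem 2

A path in the tree enlarges $J$ at most $r$ times and has at most $2k+1$ choices of $V'$ per step. This gives the bound on the number of nodes.

Fix a node. Devroye et al. (2018, Theorem 1.1) show that
$$\mathrm{TV}\big(\mathcal N(0,\hat\Sigma),\mathcal N(0,\Sigma)\big)\le\tfrac32\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F .$$
Since $\Sigma\succeq(\Lambda/d)I$, this is at most $\frac{3d}{2\Lambda}\|\hat\Sigma-\Sigma\|_F$. The two laws of the index $i$ differ in total variation by at most
$$\sum_i|\hat\Sigma_{ii}-\Sigma_{ii}|\big/\operatorname{tr}\Sigma\le\sqrt d\,\|\hat\Sigma-\Sigma\|_F/\Lambda.$$
We also have $\|\hat\Sigma-\Sigma\|_F\le2\|\hat M-M\|_F$. So the estimated and exact laws of $(v,i)$ differ by at most $5d\|\hat M-M\|_F$, whose expectation is at most $1/(10N)$.

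Follow the rule of Proposition 3 down the computed tree, and call the result the real path. The ideal path follows the same rule with draws from the exact matrices. It is independent of the recorded windows.

Condition on the windows, so that both paths are Markov chains. Their total variation distance is at most the sum, over the $N$ steps, of the one-step distance averaged over the node of the *ideal* path. Now average over the windows. The ideal nodes are independent of them, so the fixed-node bound applies to each term, and the sum is at most $1/10$.

The real path therefore reaches a good node with probability at least $9/10-1/10=4/5$. ∎

## E Proofs for the applications

In this appendix we prove excess risk $O(\varepsilon)$. Dividing $\varepsilon$ by an absolute constant gives the stated results.

### E.1 Selecting a hypothesis from the list

**Lemma 1** (Nearly independent examples). *Suppose that Assumption 1 holds and that $X_0$ and $X_{n_0}$ have mutual information at most $\mathcal I$, where $n_0\ge1$. Let $\zeta\in(0,1)$ and $t=4C(\mathcal I+1)/(h\zeta)$. After $n_0+\mathrm{Poisson}(t)$ steps, the joint law of the past and the new state is within total variation $\zeta$ of the product of their laws.*

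*Proof.* By the Markov property and the conditional independence of the labels, it suffices to consider $X_0$ and the new input. Let $\phi$ be the density of $(X_0,X_{n_0})$ relative to $\mu\otimes\mu$, and put $u=4(\mathcal I+1)/\zeta$.

Since $\int\phi\log_+\phi\le\mathcal I+1$, the part of $\phi$ on $\{\phi>e^u\}$ has mass at most $\zeta/4$. The remaining part has $L^2$ norm at most $e^{u/2}$. Apply $P_t$ in the second variable and use (7). This gives
$$\|P_t\phi-1\|_1\le\zeta/2+e^{u/2-u}\le\zeta. \qquad ∎$$

On the cube we take $n_0=1$ and $\mathcal I=d\log2$. Applying the lemma $n$ times with $\zeta=1/(20n)$ gives $n$ further examples. Up to total variation $1/20$, they are independent of each other and of the list.

We minimize the empirical risk on these examples over a class attached to each node. We choose $n$ so that, with probability at least $19/20$, all empirical risks in all these classes are accurate to $O(\varepsilon)$. The overall success probability is then at least $0.7$.

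For functions of halfspaces, the class at a node consists of the functions of $k$ halfspaces in the features $(x_J,Vx)$. There are at most $p$ features, so the class has at most $2^{2^k}n^{O(pk)}$ patterns on $n$ points. The Vapnik–Chervonenkis bound and a union bound over nodes show that $n=\mathrm{poly}(2^k,p,N,1/\varepsilon)$ suffices. The minimizer is found in time $n^{O(pk)}$ per node, by enumerating the halfspace patterns and choosing the Boolean combination by majority vote. It is a function of $k$ halfspaces in $x$.

### E.2 Proof of Theorem 3

**Part 1.** Take $k=0$ and $\sigma=1$, and let $\ell$ be the zero-one loss of an optimal junta. At a good node, some function of $x_J$ has error at most $\mathrm{opt}+\varepsilon$. There are at most $(N+1)^{r+1}$ nodes, with $N=\mathrm{poly}(rC_0/\varepsilon)$. Each carries at most $2^{2^r}$ functions, and majority vote finds the empirical minimizer. Appendix E.1 completes the proof.

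**Part 2.** We need an anti-concentration bound.

**Lemma 2.** *For an Ising model of width at most $\lambda$, where $\lambda>0$, there is a constant $c_\lambda\ge1$ such that, for all $\theta\ne0$, $b\in\mathbb R$ and $\nu>0$,*
$$\mathbb P(|\theta\cdot X-b|\le\nu)\le c_\lambda\Big(\sum_i\min(\theta_i^2/\nu^2,1)\Big)^{-1/2}.$$

*Proof.* We use the Hubbard–Stratonovich transform. The matrix $Q'=Q+2\lambda I$ is positive definite. Let $F=f+Q'X+G'$, where $G'\sim\mathcal N(0,Q')$ is independent of $X$. By Bayes' rule, $\mathbb P(X=x\mid F)\propto e^{F\cdot x}$. Given $F$, the coordinates are thus independent, and the less likely value of $X_i$ has probability $\pi_i\ge\frac12e^{-2|F_i|}$.

We have $|F_i|\le3\lambda+|G_i'|$ and $\operatorname{Var}G_i'=2\lambda$. So $\mathbb E\,\pi_i^{-1/2}$ is bounded in terms of $\lambda$ alone.

Write $\mathrm{Conc}(\chi;l)$ for the largest probability that $\chi$ lies in a closed interval of length $l$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $\chi_i$ and $0<l_i\le l$,
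$$\mathrm{Conc}\Big(\sum_i\chi_i;\,l\Big)\le O(l)\Big(\sum_il_i^2\big(1-\mathrm{Conc}(\chi_i;l_i)\big)\Big)^{-1/2}.$$
Apply it given $F$ to the nonzero terms $\theta_iX_i$, with $l=2\nu$ and $l_i=\min(|\theta_i|,\nu)$. Let $a_i=\min(\theta_i^2/\nu^2,1)$. The conditional probability is $O((\sum_ia_i\pi_i)^{-1/2})$. By Jensen's inequality,
$$\Big(\sum_ia_i\pi_i\Big)^{-1/2}\le\Big(\sum_ia_i\Big)^{-3/2}\sum_ia_i\pi_i^{-1/2}.$$
Taking expectations proves the lemma. ∎

Put
$$\zeta=\varepsilon/k,\qquad r_0=\lceil(c_\lambda/\zeta)^2\rceil,\qquad \nu=r_0^{-1/2},\qquad \sigma=\zeta\nu,\qquad r=kr_0.$$
Consider the $j$-th halfspace $\operatorname{sign}(\theta\cdot x-b)$ of an optimal concept.

If $\theta$ has at most $r_0$ nonzero entries, put their indices in $H$, set $U_j=0$, and let $\ell$ ignore $u_j$.

Otherwise, by continuity, we can rescale $(\theta,b)$ so that $\sum_i\min(\theta_i^2/\nu^2,1)=r_0$. At most $r_0$ entries exceed $\nu$ in absolute value. Call them the head and put their indices in $H$. The other entries form a vector $U_j$ of norm at most $\nu\sqrt{r_0}=1$. Write the halfspace as $\operatorname{sign}(\theta_{\mathrm{head}}\cdot x+u_j-b)$. Smoothing changes its value with probability at most
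$$\mathbb P(|\theta\cdot X-b|\le\nu)+\mathbb P(\sigma|G_j|>\nu)\le2\zeta .$$

Let $\ell$ be the zero-one loss of the concept written in this way. Then $\mathrm{Risk}_\sigma\le\mathrm{opt}+2\varepsilon$. At a good node, some function of $k$ halfspaces in $(x_J,Vx)$ has error at most $\mathrm{opt}+3\varepsilon$. The quantities $p$, $1/\sigma$, $\Lambda$ and $N$ are all polynomial in $C_0k/\varepsilon$. Theorem 2 and Appendix E.1 complete the proof. ∎

### E.3 Proof of Theorem 4

In this proof, $X_t$ denotes the diffusion in continuous time. We may assume $\beta\eta\le1/3$.

**Checking the assumptions.** We take $h=4\eta$, $C=8C_0$ and $\kappa=3\beta\eta$. The sampled chain is reversible, with spectral gap at least $1-e^{-\eta/C_0}\ge h/C$.

Since $-\nabla^2\log\mu\succeq-\beta I$, the local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) gives
$$\operatorname{Var}(f(X_\eta)\mid X_0)\le\frac{e^{2\beta\eta}-1}\beta\,\mathbb E[|\nabla f(X_\eta)|^2\mid X_0].$$
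Taking $f$ linear yields $\operatorname{Cov}(\Delta\mid X_0)\preceq4\eta I$.

For unit $\theta$, integration by parts gives $\mathbb E(\theta\cdot s_\mu)^2=-\mathbb E[\theta^\top\nabla s_\mu\,\theta]\le\beta$. Since $m(X_0)=\mathbb E[\int_0^\eta s_\mu(X_t)\,dt\mid X_0]$, we get $\mathbb E(\theta\cdot m)^2\le\beta\eta^2\le\kappa h$.

The time-reversed process solves the same equation with another Brownian motion $\tilde B$. Subtracting the two equations, as in Lyons & Zheng (1988), gives $\Delta=(B_\eta-\tilde B_\eta)/\sqrt2$. Hence $\mathbb E(\theta\cdot\Delta)^4\le12\eta^2\le\kappa h$. The same identity gives $\mathbb E|X_t-X_0|^2\le2dt$ for every $t$.

The quantity $\Lambda$ does not depend on $d$ or $\eta$. With the values of $\sigma$ and $q$ chosen below, condition (4) therefore holds once $c_1$ is large enough.

**Implementing the oracle.** Use the Euler scheme with step $\eta'$. By Girsanov's theorem and the last moment bound, the relative entropy of one exact transition from the Euler transition is at most $\beta^2d\eta\eta'/2$, on average over a start drawn from $\mu$.

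The simulations can be generated in advance of the nodes, so every call in the exact algorithm starts from a point with law $\mu$. By Pinsker's inequality, a step $\eta'$ that is inverse polynomial in $d$, $\beta$ and the expected number of calls changes the law of the whole run by at most $1/100$.

**Mutual information.** Couple the diffusions started at $x$ and $x'$ by the shift $(1-t)(x'-x)$ on $[0,1]$. This needs an extra drift of norm at most $(1+\beta)|x-x'|$. By Girsanov's theorem, the relative entropy between their laws at time one is at most $(1+\beta)^2|x-x'|^2/4$. By convexity and data processing, Lemma 1 applies with $n_0=\lceil1/\eta\rceil$ and $\mathcal I=2\beta^2C_0d$.

**Part 1.** Fix a unit vector $\theta$, and let $\phi(u)$ be $u-b$ clipped to $[-\nu,\nu]$. Integration by parts gives
$$\mathbb P(|\theta\cdot X-b|\le\nu)=\mathbb E\,\phi'(\theta\cdot X)=-\mathbb E[\phi(\theta\cdot X)\,\theta\cdot s_\mu(X)]\le\nu\sqrt\beta .$$
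Take a concept with error at most $\mathrm{opt}+\varepsilon$. Let the rows of $U$ be its unit normals, and let $\ell$ ignore the coordinates of $u$ that belong to constant halfspaces. With $\sigma=\varepsilon/(k\sqrt\beta)$, we get $\mathrm{Risk}_\sigma\le\mathrm{opt}+2\varepsilon$.

Here $N=\tilde O(\beta C_0k^6/\varepsilon^4)$ and $|\mathcal Z|=(2k\beta C_0/\varepsilon)^{O(k)}$. Theorem 2 and Appendix E.1 give the stated bounds.

**Part 2.** For Algorithm 1, round the labels down to multiples of $\varepsilon$, so that $q=O(1/\varepsilon)$, and take $\sigma=\varepsilon/(L_0\sqrt k)$. Rounding and smoothing each change the squared risk by at most $2\varepsilon$. At a good node for a near-optimal model, some $\varphi(Vx+b)$ therefore has risk $\mathrm{opt}+O(\varepsilon)$, and it belongs to the class.

For a fixed $V$, empirical risk minimization over $\varphi$ is a convex quadratic program in the values of $\varphi$ at the sample points. Its solution extends to an $L_0$-Lipschitz function with values in $[0,1]$.

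By (1), $VX$ lies in a fixed ball of radius $\sqrt{kC/\varepsilon}$ with probability at least $1-\varepsilon$. On this ball, the links have a uniform $\varepsilon$-cover of log-cardinality $(2kL_0C/\varepsilon)^{O(k)}$. By Hoeffding's inequality and a union bound, $(2kL_0C/\varepsilon)^{O(k)}\,\mathrm{poly}(N)$ examples make all empirical risks accurate to $O(\varepsilon)$ at all nodes. Appendix E.1 completes the proof. ∎
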